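# A Short Convergence Proof for the Information Bottleneck ADMM, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and El Gamal proposed a two-block ADMM solver for the information bottleneck (IB) Lagrangian and stated that its iterates converge to a stationary point for every positive penalty coefficient. We show that this statement is false, and we give a short proof of a corrected one. Let $\beta$ be the trade-off parameter, $\omega$ the Bregman coefficient and $\delta$ a lower bound on the iterated marginal. If the penalty exceeds $(\beta-1+2\omega)/\delta$, then the marginal and the multiplier converge, and every limit point is stationary. The encoder also converges if the limiting marginal has a unique optimal encoder, or if an arbitrarily small proximal term is added. The proof measures steps in logarithmic coordinates and needs no curvature estimate for the non-convex block. Two binary examples show that the constant in the threshold is optimal and that convergence of the encoder requires an extra condition.

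## I. Introduction

The information bottleneck method [1] compresses an observation $X$ into a representation $Z$ that stays informative about a target $Y$. Under the Markov chain $Y-X-Z$, one minimizes

$$\mathcal L_{IB}=I(X;Z)-\beta I(Y;Z)\tag{1}$$

over encoders $p(z|x)$. The problem is non-convex and is classically treated by a Blahut–Arimoto iteration.

Bayat and Wei [2] applied the alternating direction method of multipliers (ADMM) to (1). Huang and El Gamal [3] reduced that solver to two blocks. Their Theorem 1 assumes that a stationary point exists, that $p(y|x)>0$, and that the encoders are bounded away from zero. It asserts that the whole primal-dual sequence converges to a stationary point, with no condition on the penalty. Later analyses of related solvers [4], [5] restrict the parameters and combine weak convexity estimates with the Kurdyka–Łojasiewicz inequality.

**We do not prove [3, Theorem 1] as stated, because it is false.** Section V gives a run that meets all of its hypotheses and in which the marginal has period two, however ties are broken. A second example shows that ties can prevent convergence of the encoder for arbitrarily large penalties. We prove the theorem with these two defects repaired. Of the original three hypotheses, we keep only the lower bound on the encoders.

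The closest arguments are those of Li and Pong [6] and of Wang, Xu and Xu [7] for general Bregman ADMM. From them we take two ideas: controlling the dual step through the last primal block, and adding a memory term to the augmented Lagrangian. The concluding Łojasiewicz argument is also standard [9], [10]. For $\omega=0$, our threshold corresponds to the tight bound of Themelis and Patrinos [8] for smooth convex blocks.

Our simplification comes from the fact that the multiplier is a *linear* function of two consecutive log-marginals. In these coordinates a single quantity measures the primal decrease, the dual increase and the gradient. No free parameters have to be tuned, and the divergence estimates for $p(z|y)$ that occupy much of [3] disappear. The same identity keeps the marginal away from zero, which replaces the global smoothness assumed in [6]–[8]. The only outside result needed is the classical gradient inequality for analytic functions.

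## II. Problem Formulation

All alphabets are finite, $p(x)$ and $p(y)$ are positive, and logarithms are natural. Logarithms and inequalities apply to vectors entrywise, and $\|\cdot\|$ is the Euclidean norm.

Write $Q$ for the encoder and $u$ for an auxiliary distribution on $\mathcal Z$. These are $p_{z|x}$ and $p_z$ in [3]. Set

$$(BQ)(z)=\sum_xp(x)Q(z|x),\qquad \phi(u)=\sum_zu(z)\log u(z),$$

$$G(Q)=\beta H(Z|Y)-H(Z|X).$$

Then $\mathcal L_{IB}(Q)=(\beta-1)\phi(BQ)+G(Q)$. For a penalty $c>0$, the augmented Lagrangian at $q=(u,Q,\mu)$ is

$$\mathcal L_c(q)=(\beta-1)\phi(u)+G(Q)+\langle\mu,u-BQ\rangle+\frac c2\|u-BQ\|^2 .\tag{2}$$

Adding a constant vector to $\mu$ does not change (2), so we take $\sum_z\mu(z)=0$.

Gradients of $\mathcal L_c$ are taken within the affine space defined by the normalizations of $u$, $Q$ and $\mu$. This replaces the normalization multipliers of [3]. Let $P$ be the orthogonal projection onto zero-sum vectors, and let $\Pi$ apply $P$ separately for each $x$. The set $\Omega$ of *stationary points* consists of those $q$ with $u,Q>0$ and $\nabla\mathcal L_c(q)=0$, that is,

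$$u=BQ,\qquad(\beta-1)P\log u+\mu=0,\qquad\Pi\big(\nabla G(Q)-B^T\mu\big)=0.$$

## III. Proposed Approach

### A. Augmented IB Lagrangian

Fix $\omega,\tau\ge0$ and an initial point with $u^0>0$. We study the iteration

$$\begin{aligned}
Q^{k+1}&\in\arg\min_Q\ \mathcal L_c(u^k,Q,\mu^k)+\tau\|Q-Q^k\|^2,\\
u^{k+1}&=\arg\min_u\ \mathcal L_c(u,Q^{k+1},\mu^k)+\omega D_{KL}(u\|u^k),\\
\mu^{k+1}&=\mu^k+c\,(u^{k+1}-BQ^{k+1}),
\end{aligned}\tag{3}$$

where the minima are over encoders and distributions, respectively. The algorithm of [3] is exactly the case $\tau=0$. The optional proximal term, familiar from [5] and [7], is needed only for one assertion about the encoder.

### B. Regularization with Bregman Divergence

Put

$$\eta=\beta-1+\omega,\qquad m=\eta+\omega=\beta-1+2\omega .$$

As in [3], we assume $\eta>0$. The objective of the $u$-update is $\eta\phi(u)+\frac c2\|u\|^2$ plus an affine function. It is strictly convex and has infinite slope at the boundary, so its minimizer is unique and positive. With $\ell^k=P\log u^k$, the minimizer is characterized by

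$$c\,(BQ^{k+1}-u^{k+1})=\mu^k+\eta\ell^{k+1}-\omega\ell^k .\tag{4}$$

Substituting this into the dual update gives the identity on which the proof rests:

$$\mu^{k+1}=\omega\ell^k-\eta\ell^{k+1}.\tag{5}$$

## IV. Convergence Analysis

### A. Preliminaries

Let $u,u'\ge\delta>0$ be distributions, and put $a=\log u$ and $b=\log u'$. Then

$$\delta\|b-a\|\le\|u'-u\|\le\|b-a\|,\qquad D_{KL}(u\|u')\ge\frac\delta2\|b-a\|^2 .\tag{6}$$

Indeed, $D_{KL}(u\|u')=\sum_z[\exp b_z-\exp a_z-(b_z-a_z)\exp a_z]$. All three bounds therefore follow from Taylor's theorem, because the derivatives of $\exp$ lie in $[\delta,1]$ on $[\log\delta,0]$.

We also use the following result.

**Łojasiewicz gradient inequality** ([11]; see also [9]). *If $f$ is real analytic near a point $w_0$ of a Euclidean space, there are $\theta\in(0,1)$ and $C>0$ such that $|f(w)-f(w_0)|^\theta\le C\|\nabla f(w)\|$ for all $w$ near $w_0$.*

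Below, $C$ denotes positive constants independent of $k$.

### B. Proof of Convergence

We make two assumptions.

- **(A1)** There is $\varepsilon>0$ with $Q^k\ge\varepsilon$ for all $k\ge1$.
- **(A2)** There is $\delta>0$ with $u^k\ge\delta$ for all $k\ge0$, and $c>m/\delta$.

The first is the assumption on the encoders made in [3]. Given (A1), the second follows from an explicit lower bound on $c$.

**Lemma 1.** *Assume (A1). Choose $\delta\in(0,1)$ so small that, with $\Lambda=\log(1/\delta)$,*

$$u^0\ge\delta,\qquad\|\mu^0\|_\infty\le m\Lambda,\qquad\delta(1+2\Lambda)\le\varepsilon .$$

*If $c>m/\delta$, then (A2) holds.*

*Proof.* We show by induction that $u^k\ge\delta$ and $\|\mu^k\|_\infty\le m\Lambda$. The first bound implies $\|\ell^k\|_\infty\le\Lambda$. At a smallest coordinate $z$ of $u^{k+1}$ we have $\ell^{k+1}(z)\le0$. Since $BQ^{k+1}\ge\varepsilon$ and $\omega\le m$, equation (4) gives

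$$u^{k+1}(z)\ge\varepsilon-\frac{(m+\omega)\Lambda}{c}\ge\varepsilon-2\delta\Lambda\ge\delta .$$

Now (5) gives $\|\mu^{k+1}\|_\infty\le m\Lambda$. ∎

For $k\ge1$, define the logarithmic increment and the step length by

$$e^k=\log u^k-\log u^{k-1},\qquad s_k=\Big(\eta\|e^{k+1}\|^2+\omega\|e^k\|^2+\tau\|Q^{k+1}-Q^k\|^2\Big)^{1/2}.$$

Our Lyapunov function is

$$V(q,e)=\mathcal L_c(q)+\delta\omega\|e\|^2,\qquad V^k=V(q^k,e^k).$$

We abbreviate $\Delta u=u^{k+1}-u^k$, and likewise for $Q$ and $\mu$.

**Lemma 2.** *Under (A1) and (A2), for all $k\ge1$,*

$$V^k-V^{k+1}\ge\Big(\delta-\frac mc\Big)s_k^2,\tag{7}$$

$$\|\Delta u\|+\|\Delta\mu\|+\|\nabla V(q^{k+1},e^{k+1})\|\le Cs_k.\tag{8}$$

*Proof.* By (5), $\Delta\mu=P(\omega e^k-\eta e^{k+1})$. The Cauchy–Schwarz inequality gives

$$\|\Delta\mu\|^2\le m\,s_k^2.\tag{9}$$

We follow $\mathcal L_c$ through the three updates. The $Q$-update lowers it by at least $\tau\|\Delta Q\|^2$. Expanding the objective of the $u$-update about its minimizer shows that this update lowers $\mathcal L_c$ by exactly

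$$\eta D_{KL}(u^k\|u^{k+1})+\omega D_{KL}(u^{k+1}\|u^k)+\frac c2\|\Delta u\|^2 .$$

By (6) and $c\delta>m$, this is at least $\frac12(m\delta+c\delta^2)\|e^{k+1}\|^2\ge m\delta\|e^{k+1}\|^2$. The dual update raises $\mathcal L_c$ by $\|\Delta\mu\|^2/c\le ms_k^2/c$. Including the change of the term $\delta\omega\|e\|^2$, we obtain

$$V^k-V^{k+1}\ge\tau\|\Delta Q\|^2+\delta\big(\eta\|e^{k+1}\|^2+\omega\|e^k\|^2\big)-\frac mc s_k^2 .$$

This implies (7), because $\delta\le1$.

By (A1), $Q^{k+1}$ is an interior minimizer. Its first-order condition and (5) give, at $(q^{k+1},e^{k+1})$,

$$\begin{aligned}
\nabla_uV&=\Delta\mu-\omega Pe^{k+1},&\nabla_QV&=-\Pi B^T(\Delta\mu+c\Delta u)-2\tau\Delta Q,\\
\nabla_\mu V&=\Delta\mu/c,&\nabla_eV&=2\delta\omega e^{k+1}.
\end{aligned}$$

Now (8) follows from (9), $\|\Delta u\|\le\|e^{k+1}\|\le s_k/\sqrt\eta$ and $\tau\|\Delta Q\|\le\sqrt\tau\,s_k$. ∎

**Theorem 1.** *Assume (A1) and (A2). In particular, it suffices to assume (A1) and $c>m/\delta$ with $\delta$ as in Lemma 1. Then:*

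1. *The sequence $(u^k,BQ^k,\mu^k)$ converges to a point $(u^*,u^*,\mu^*)$.*
2. *The sequence $q^k$ is bounded, and each of its limit points $(u^*,Q^*,\mu^*)$ lies in $\Omega$. If $\tau=0$, then $Q^*$ minimizes $\mathcal L_{IB}$ among the encoders with marginal $u^*$.*
3. *The whole sequence $q^k$ converges to a point of $\Omega$ if $\tau=0$ and that minimizer is unique, or if $\tau>0$.*

*Proof.* By (A1), (A2) and (5), the points $(q^k,e^k)$ stay in a compact set on which $u$, $Q$ and $p(z|y)$ are positive. The function $V$ is analytic near this set. By (7), $V^k$ decreases to a finite limit $V^\infty$, and $s_k\to0$. By (8), every limit point of $q^k$ is stationary.

Put $v_k=V^k-V^\infty$. The limit points of $(q^k,e^k)$ form a compact set on which $V=V^\infty$. Cover it by finitely many neighborhoods on which the Łojasiewicz inequality holds, and take the largest exponent $\theta$ and the largest constant. For all $k$ from some index $K\ge2$ on, the iterates lie in these neighborhoods and $v_k\le1$. Hence (8) gives $v_k^\theta\le Cs_{k-1}$. By (7) and concavity of $v\mapsto v^{1-\theta}$,

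$$\Big(\delta-\frac mc\Big)s_k^2\le v_k-v_{k+1}\le\frac{v_k^\theta}{1-\theta}\big(v_k^{1-\theta}-v_{k+1}^{1-\theta}\big).$$

Thus $s_k^2\le Cs_{k-1}(v_k^{1-\theta}-v_{k+1}^{1-\theta})$, and the arithmetic-geometric mean inequality gives

$$2s_k\le s_{k-1}+C\big(v_k^{1-\theta}-v_{k+1}^{1-\theta}\big).$$

Summing yields $\sum_{k=K}^ns_k\le s_{K-1}+Cv_K^{1-\theta}$ for every $n\ge K$. By (8), $u^k$ and $\mu^k$ converge. The dual update then shows that $BQ^k\to u^*$.

If $\tau>0$, then $\|\Delta Q\|\le s_k/\sqrt\tau$ is summable, so $Q^k$ converges.

If $\tau=0$, passing to the limit in the $Q$-update shows that every limit point $Q^*$ minimizes $\mathcal L_c(u^*,\cdot,\mu^*)$. This function equals $\mathcal L_{IB}$ on $\{Q:BQ=u^*\}$, a set that contains $Q^*$. If the minimizer on this set is unique, the bounded sequence $Q^k$ has only one limit point and so converges. ∎

## V. Evaluation

We test the two corrections on exact examples with $\tau=0$ and binary $X$, $Y$ and $Z$. In both, $Y$ is the output of a binary symmetric channel with input $X$ and crossover probability $\xi\in(0,\frac12)$. Hence $p(y|x)>0$. The uniform encoder, with uniform $u$ and $\mu=0$, is stationary. Every run satisfying (A1) therefore meets all the hypotheses of [3, Theorem 1]. We write $h$ for the binary entropy function.

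The first example concerns the penalty. Two-cycles of ADMM are known for other non-convex problems; see, for instance, [12, Example 3].

**Proposition 1.** *For every $\beta>1$ there are such a source and an $\varepsilon>0$ with the following property. For every $\omega\ge0$ there are $c\in(2m,4m)$, $v>0$ and an initial point from which every run of (3) satisfies (A1) and*

$$u^k=\Big(\tfrac12-(-1)^kv,\ \tfrac12+(-1)^kv\Big)\qquad(k\ge0).$$

*Moreover, $v\to0$ as $\omega\to\infty$.*

*Proof.* See Appendix A. ∎

This disproves [3, Theorem 1]. In these runs $u^k\ge\delta:=\frac12-v$ and $c>(1-2v)m/\delta$. Consequently, the threshold $m/\delta$ in (A2) cannot be multiplied by any constant smaller than one.

Nor can the original theorem be saved by assuming the parameter conditions of [3, Lemma 4]. These require, for some $\alpha\in(0,1)$,

$$\eta\ge\gamma_\beta\Big(1+\frac1{c(1-\alpha)}\Big),\qquad\frac12\ge\gamma_\beta\Big(\frac1c+\frac{1-\alpha}\alpha\Big),$$

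where $\gamma_\beta$ depends only on $\beta$, $\varepsilon$ and the source. Our cycles have $c>2\eta$, so they satisfy both conditions with $\alpha=1-1/(4\eta)$ once $\omega$ is large.

The second example concerns the encoder.

**Proposition 2.** *Let $X$ be uniform and $\beta(\log2-h(\xi))>\log2$. Start from $u^0=(\frac12,\frac12)$ and $\mu^0=0$. For every $\omega\ge0$ and $c\ge4(\beta-1)$, there is a run of (3) in which $(u^k,\mu^k)$ is constant and $Q^k$ alternates between two distinct positive encoders.*

*Proof.* See Appendix B. ∎

For $c>2m$, this run satisfies (A1) and (A2). The extra condition in part 3 of Theorem 1 therefore cannot simply be omitted.

The example also locates an error in the original proof. Its two encoders have the same marginal but different $p(z|y)$, whereas [3, Eq. (12)] bounds the change of $p(z|y)$ by a multiple of the change of the marginal.

## VI. Conclusion

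The ADMM solver of [3] need not converge under its published hypotheses. Above an explicit penalty threshold, one identity for the multiplier and one descent estimate lead to convergence of the marginal and the multiplier, with all limit points stationary. Uniqueness or a proximal term gives convergence of the encoder as well. As in [3], the analysis concerns exact block minimization, and (A1) is a hypothesis on the run. Deriving (A1) from the source and the initial point is a separate question that we have not addressed.

## Appendix A: Proof of Proposition 1

Let $\mathcal X=\mathcal Y=\{1,2\}$ and $p(x)=(\frac23,\frac13)$. Write an encoder as $Q=(a_1,a_2)$, where $a_x=Q(z_1|x)$, and put

$$\bar a_y=\sum_xp(x|y)a_x,\qquad t(Q)=\frac{2a_1+a_2}3-\frac12 .$$

Let $S_t$ be the segment of encoders with $t(Q)=t$. Exchanging the labels of $Z$ preserves $G$ and changes the sign of $t$. Data processing and $\beta>1$ give $G\ge0$. Differentiation gives

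$$\frac{\partial G}{\partial a_x}=p(x)\Big[\beta\sum_yp(y|x)h'(\bar a_y)-h'(a_x)\Big].\tag{10}$$

Since $p(x|y)\ge\xi p(x)$, we also have

$$\xi/4\le\bar a_y\le1-\xi/4\qquad\text{whenever }|t(Q)|\le1/4.\tag{11}$$

**Step 1: Choice of the channel.** The segment $S_0$ joins $(\frac34,0)$ to $(\frac14,1)$. As $\xi\to0$, the function $G$ tends uniformly to $(\beta-1)H(Z|X)$, which is strictly concave. The minimizers of $G$ on $S_0$ therefore approach the set of endpoints, where $|h'(a_1)|=\log3$.

Uniformly on $S_0$, we have $\bar a_1\to a_1$ and, by (11), $\xi h'(\bar a_2)\to0$. So (10) shows that $\partial G/\partial a_1\to\frac23(\beta-1)h'(a_1)$ uniformly on $S_0$. We can thus fix $\xi>0$ so small that

$$\frac{\partial G}{\partial a_1}\ne0\ \text{ at every minimizer of }G\text{ on }S_0,\qquad\beta h(\xi)\le\frac{\beta-1}{18}.\tag{12}$$

**Step 2: A uniform lower bound.** Let $|t|\le\frac14$. By (10) and (11), the derivative of $G$ along $S_t$ in the direction $(1,-2)$ is

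$$\tfrac23\big[h'(a_2)-h'(a_1)\big]$$

plus a term bounded by a constant depending only on $\beta$ and $\xi$. This derivative tends to $+\infty$ at the forward end of $S_t$ and to $-\infty$ at the other end. Every minimizer of $G$ on $S_t$ is therefore interior and satisfies $|h'(a_2)-h'(a_1)|\le C$.

The number $\frac12+t\in[\frac14,\frac34]$ lies between $a_1$ and $a_2$, and $h'$ is monotone. Hence $|h'(a_x)|\le C+\log3$ for both $x$. All these minimizers thus lie in $[\varepsilon,1-\varepsilon]^2$ for some $\varepsilon>0$ depending only on $\beta$ and $\xi$.

**Step 3: An unbalanced minimizer.** Given $\omega\ge0$, let $Q_0$ minimize $G(Q)+2m\,t(Q)^2$ over all encoders. By symmetry we may assume $t_0:=t(Q_0)\ge0$. If $t_0=0$, then $Q_0$ minimizes $G$ on $S_0$. Its coordinate $a_1$ is interior, so $\partial G/\partial a_1=0$ there, contrary to (12). Thus $t_0>0$.

The encoder $(1,0)$ has $t=\frac16$ and $G=\beta H(X|Y)\le\beta h(\xi)$. The uniform encoder has $t=0$ and $G=(\beta-1)\log2$. Comparing $Q_0$ with each, and using $G\ge0$, $m\ge\beta-1$ and (12), we get

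$$t_0^2\le\frac1{36}+\frac{\beta h(\xi)}{2m}\le\frac1{18},\qquad t_0^2\le\frac{(\beta-1)\log2}{2m}.$$

So $t_0<\frac14$, and $t_0\to0$ as $\omega\to\infty$.

**Step 4: The cycle.** Choose $v\in(0,t_0/3)$ such that

$$\lambda:=\operatorname{artanh}(2v)=\frac{2t_0(t_0-v)}{t_0+3v}.$$

Such a $v$ exists by continuity. At $v=0$ the two sides are $0$ and $2t_0$, while at $v=t_0/3$ they are $\operatorname{artanh}(2t_0/3)$ and the smaller number $2t_0/3$. Set

$$c=\frac{4mt_0}{t_0+3v}\in(2m,4m).$$

These choices give

$$c(t_0-v)=2m\lambda,\qquad m\lambda-cv=(c-2m)t_0.\tag{13}$$

Let $d=(1,-1)$, and start from

$$u^0=(\tfrac12,\tfrac12)-vd,\qquad\mu^0=m\lambda d .$$

Up to a constant, the objective of the $Q$-update is $G(Q)+c\,t(Q)^2-2(m\lambda-cv)t(Q)$. By (13), and again up to a constant, this equals

$$\big[G(Q)+2m\,t(Q)^2\big]+(c-2m)\big(t(Q)-t_0\big)^2 .$$

The encoder $Q_0$ minimizes both summands, and $c>2m$. Hence *every* minimizer $Q^1$ has $t(Q^1)=t_0$ and minimizes $G$ on $S_{t_0}$. Step 2 gives $Q^1\ge\varepsilon$.

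Now try $u^1=(\frac12,\frac12)+vd$, for which $\ell^1=\lambda d=-\ell^0$. The left side of (4) is $c(t_0-v)d$, and the right side is $(m+\eta+\omega)\lambda d=2m\lambda d$. They agree by (13), so $u^1$ is the next iterate. The dual update gives $\mu^1=\mu^0-2m\lambda d=-\mu^0$.

Thus $(u^1,\mu^1)$ is $(u^0,\mu^0)$ with the labels of $Z$ exchanged. The iteration commutes with this exchange, so the same argument applies at every step. Finally, $v<t_0/3\to0$ as $\omega\to\infty$. ∎

## Appendix B: Proof of Proposition 2

Let $w_z=\Pr(X=1\mid Z=z)$. Then $\mathcal L_{IB}(Q)=\sum_z(BQ)(z)f(w_z)$, where

$$f(w)=\log2-h(w)-\beta\big[\log2-h(\xi+(1-2\xi)w)\big].$$

We have $f(w)=f(1-w)$, $f(0)<0=f(\frac12)$ and $f'(0^+)=-\infty$. So $f$ attains its minimum at some $w^*\in(0,\frac12)$. The two encoders with $Q(z_1|\cdot)=(w^*,1-w^*)$ and $Q(z_1|\cdot)=(1-w^*,w^*)$ have uniform marginal and posteriors $w^*$ and $1-w^*$. Both therefore minimize $\mathcal L_{IB}$.

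Write $BQ=(\frac12+t,\frac12-t)$. At $(u^0,\mu^0)$, the objective of the $Q$-update is, up to a constant,

$$\mathcal L_{IB}(Q)+\big[(\beta-1)h(\tfrac12+t)+ct^2\big].$$

The hypothesis implies $\beta>1$. Since $h(\frac12+t)\ge\log2-4t^2$ and $c\ge4(\beta-1)$, the bracket is smallest at $t=0$. Either encoder is thus a valid choice of $Q^1$. For either choice, (4) and (5) give $u^1=u^0$ and $\mu^1=0$. The two encoders can therefore be selected alternately forever. ∎

## References

[1] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," arXiv:physics/0004057, 2000.

[2] F. Bayat and S. Wei, "Information bottleneck problem revisited," in *Proc. Allerton Conf. Communication, Control, and Computing*, 2019.

[3] T.-H. Huang and A. El Gamal, "A provably convergent information bottleneck solution via ADMM," in *Proc. IEEE ISIT*, 2021. Numbering follows arXiv:2102.04729.

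[4] T.-H. Huang, A. El Gamal, and H. El Gamal, "A linearly convergent Douglas-Rachford splitting solver for Markovian information-theoretic optimization problems," arXiv:2203.07527, 2022.

[5] J. Zhong, M. Assaad, and S. Sreekumar, "Information bottleneck under perfect privacy," arXiv:2608.11003, 2026.

[6] G. Li and T. K. Pong, "Global convergence of splitting methods for nonconvex composite optimization," *SIAM J. Optim.*, vol. 25, 2015.

[7] F. Wang, Z. Xu, and H.-K. Xu, "Convergence of Bregman alternating direction method with multipliers for nonconvex composite problems," arXiv:1410.8625, 2014.

[8] A. Themelis and P. Patrinos, "Douglas-Rachford splitting and ADMM for nonconvex optimization: Tight convergence results," *SIAM J. Optim.*, vol. 30, 2020.

[9] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, no. 2, pp. 531–547, 2005.

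[10] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods," *Math. Program.*, vol. 137, 2013.

[11] S. Łojasiewicz, *Ensembles semi-analytiques*, IHÉS lecture notes, 1965.

[12] X. Xie, L. Yang, and Q. Li, "Local convergence analysis of ADMM for nonconvex composite optimization," arXiv:2603.20751, 2026.
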